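# From Perfect Reconstruction to the Worst Case: Hyperedge Insertion and its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Some hypergraphs are recovered perfectly by listing the maximal cliques of their projected graph. For others, that list is doubly exponential in the number of hyperedges. We determine how fast a hypergraph of the first kind, with $m$ hyperedges, can turn into one of the second kind as data is added. (1) For fixed $s$, the largest number of maximal cliques after $s$ insertions is $\gamma_s^{m+o(m)}$, where $\gamma_s=2,3,9,37,\dots$ is the largest number of antichains in an intersecting family on $s$ points. (2) Uniformly in $m$ and $s$, the logarithm of this maximum is $\Theta(m2^s/\sqrt s)$. (3) When a fixed number $r\ge2$ of perfectly recoverable hypergraphs with $m_1,\dots,m_r$ hyperedges are merged, the logarithm of the worst case is $m_1\cdots m_r$ up to a polylogarithmic factor. A doubly exponential explosion therefore needs $\Omega(m)$ insertions, although one deletion can cause it.

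## 1 Introduction

The projection of a hypergraph joins two nodes whenever they share a hyperedge. Several methods for reversing this map begin by listing the maximal cliques of the projection (Young et al., 2021; Wang & Kleinberg, 2024). The length of the list governs both their running time and the number of false candidates they must reject.

Wang & Kleinberg (2024) describe two extremes. The list equals the set of hyperedges precisely when the hypergraph is Sperner and conformal; we call such a hypergraph **exact**. At the other extreme, $m$ hyperedges can produce $2^{\Theta(2^m/\sqrt m)}$ maximal cliques. Two ordinary events can move a dataset away from the first extreme:

- **"Growing":** a few new hyperedges are recorded. They may be large and may cut across the old ones arbitrarily.
- **"Merging":** several datasets, each exact by itself, are pooled. They might be different years of a coauthorship record, or the two halves of a train–query split.

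This raises three questions. **(Q1)** How many maximal cliques can a fixed number of new hyperedges create in an exact hypergraph? **(Q2)** How many insertions does it take to reach a doubly exponential number? **(Q3)** How many maximal cliques can a union of exact hypergraphs have?

Every graph is the projection of exactly one exact hypergraph, formed by its maximal cliques. So these are also questions about adding cliques to, or taking unions of, arbitrary graphs with few maximal cliques. The number of nodes is unrestricted throughout.

**Previous work.** The closest result is Theorem 3 of Wang & Kleinberg (2024), whose proof relates maximal cliques to maximal intersecting families. Applied to (Q1) or (Q3), this relation gives a doubly exponential upper bound. We know of no better published bound that is independent of the number of nodes. Das et al. (2016) study how maximal cliques change under edge insertions, and show that the change can have order $3^{n/3}$ on $n$ nodes. Chudnovsky & Ziani (2013) and Othman & Berger (2015) study the structure and size of cliques in a union of two graphs, but do not count them. Appendix B credits the techniques we use.

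## 2 Preliminaries

**Hypergraph and Projection.** A hypergraph $\mathcal H=(V,\mathcal E)$ is finite, its hyperedges are distinct and nonempty, and every node lies in some hyperedge. We write $u\sim v$ if $u$ and $v$ share a hyperedge, and $\mathcal M$ for the set of maximal cliques of the projection. Thus $\mathcal H$ is exact if $\mathcal M=\mathcal E$. The number of errors made by outputting $\mathcal M$ differs from $|\mathcal M|$ by at most $|\mathcal E|$, so we study $|\mathcal M|$.

**Signatures.** Index the hyperedges by a set $X$. The *signature* $A_v\subseteq X$ of a node $v$ lists the hyperedges containing it. Hence $u\sim v$ iff $A_u\cap A_v\neq\emptyset$.

**Maximal Cliques.** Identifying nodes with equal signatures does not change $|\mathcal M|$. Passing to an induced subgraph cannot increase it, since distinct maximal cliques of the subgraph extend to distinct maximal cliques of the graph. So $m$ hyperedges give at most $\lambda(m)$ maximal cliques, where $\lambda(m)$ counts the maximal intersecting families on $m$ points. Equality holds if every nonempty set is a signature. It is known that $\log\lambda(m)=\Theta(2^m/\sqrt m)$ (see Brouwer et al., 2013).

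**Notation.** We write $\log=\log_2$, $[s]=\{1,\dots,s\}$, $\bar\tau=[s]\setminus\tau$ and $w_s=\binom{s}{\lfloor s/2\rfloor}$. A finite poset has equally many antichains, up-sets and down-sets, the empty one included.

## 3 Analysis of Hyperedge Insertion and Merging

One construction supplies all our lower bounds. Let $\mathcal S_m$ consist of the subsets of $\{0,\dots,m-1\}$ that contain $0$ or are singletons. A *hub hypergraph* has hyperedges $E_0,\dots,E_{m-1}$ and has $\mathcal S_m$ as its set of signatures. Pairwise intersecting members of $\mathcal S_m$ have a common element, so every clique lies in a hyperedge. Every hyperedge also has a private node. Hub hypergraphs are therefore exact.

Deleting $E_0$ makes every nonempty subset of $[m-1]$ a signature. So **one deletion** can take $|\mathcal M|$ from $m$ to $\lambda(m-1)$, the largest possible value. Insertions behave very differently.

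**The cost of a fixed number of insertions (Q1)**

**Definition 1.** Let $F_s(m)$ be the maximum of $|\mathcal M|$ over all hypergraphs obtained from an exact hypergraph with $m$ hyperedges by inserting at most $s$ hyperedges on the same node set. Let $\gamma_s$ be the maximum, over intersecting families $\mathcal I\subseteq 2^{[s]}$, of the number of antichains contained in $\mathcal I$.

**Theorem 1.** *For all $m\ge2$ and $s\ge1$, with an absolute implied constant,*
$$\gamma_s^{\,m-1}\;\le\;F_s(m)\;\le\;\gamma_s^{\,m}\cdot 2^{O(4^s m^{2/3}\log m)}.$$
*In particular, $\lim_{m\to\infty}F_s(m)^{1/m}=\gamma_s$.*

Theorem 1 says that boundedly many insertions cause only singly exponential damage, and it identifies the base. Inspecting the maximal intersecting families on at most four points gives $\gamma_1,\dots,\gamma_4=2,3,9,37$. For instance, adding three cliques to a graph with $m$ maximal cliques can produce $9^{m-1}$ maximal cliques, and never more than $9^{m+o(m)}$.

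**The distance to the doubly exponential regime (Q2)**

The error term in Theorem 1 dominates once $s$ is moderately large. A different argument covers the whole range.

**Theorem 2.** *For all $m\ge2$ and $s\ge1$,*
$$\tfrac14\, m\,w_s\;\le\;\log F_s(m)\;\le\;40\, m\,w_s .$$

Each inserted hyperedge thus roughly doubles the exponent on average, while all $m$ original hyperedges together contribute only a factor of order $m$. For fixed $\varepsilon>0$, the least number of insertions that can produce $2^{2^{\varepsilon m}}$ maximal cliques is
$$\varepsilon m-\tfrac12\log m+O_\varepsilon(1).$$
Allowing the inserted hyperedges to bring new nodes multiplies $F_s(m)$ by at most $3^{w_s}$ (Appendix A.6). This affects neither the limit in Theorem 1 nor the order in Theorem 2.

**The cost of merging (Q3)**

**Definition 2.** Let $J(m_1,\dots,m_r)$ be the maximum of $|\mathcal M|$ over all unions of exact hypergraphs $\mathcal H_1,\dots,\mathcal H_r$ with $m_1,\dots,m_r$ hyperedges. Their node sets may overlap arbitrarily.

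**Theorem 3.** *Let $r\ge2$, let $m_1,\dots,m_r\ge2$, and put $N=\prod_\ell(m_\ell+2)$. Then*
$$\prod_{\ell=1}^r(m_\ell-1)\;\le\;\log J(m_1,\dots,m_r)\;\le\;6\cdot2^r\,N\log^2N\prod_{\ell=1}^r\log(2m_\ell).$$

In particular, the union of two graphs with $m$ maximal cliques each can have $2^{(m-1)^2}$ maximal cliques, and has at most $2^{O(m^2\log^4m)}$. For a fixed number $r$ of such graphs, the worst case is $2^{m^{r+o(1)}}$.

## 4 Encoding the Maximal Cliques

**Overview.** The upper bounds come from giving each maximal clique a short description. Sec. 4.1 turns a maximal clique into a monotone map from $2^{[s]}$ to a lattice attached to the exact hypergraph. Sec. 4.2 describes that lattice. All proofs are in Appendix A.

### 4.1 Convex Sets and Closed Families

Fix an exact hypergraph with index set $X$, where $|X|=m$. Call a set *convex* if it is $X$ or a nonempty intersection of signatures, and let $\mathcal K$ be the family of convex sets. We use exactness only through the Helly property:

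> **(H)** Pairwise intersecting convex sets have a common point.

Indeed, the signatures defining such sets intersect pairwise. Their nodes form a clique, and this clique lies in a hyperedge.

For $\mathcal A\subseteq\mathcal K$, let $\mathcal A^\perp$ be the family of convex sets that meet every member of $\mathcal A$. Families of this form are *closed*. Let $\mathcal L$ be the set of closed families, ordered by inclusion. Its top is $\mathcal K$, its bottom is $\mathcal K^\perp$, and $\perp$ is an order-reversing involution on it. Every closed family contains $X$.

A map $f:2^{[s]}\to\mathcal L$ is *admissible* if it is monotone and $f(\bar\tau)=f(\tau)^\perp$ for all $\tau$.

**Lemma 4.** *After at most $s$ insertions on the same node set, $|\mathcal M|$ is at most the number of admissible maps.*

### 4.2 Blocks

The *blocks* of a closed family $\mathcal B$ are its inclusion-minimal members. Let $b(\mathcal B)$ be their number and $U(\mathcal B)$ their union. The *trace* of $\mathcal B$ on $Z\subseteq X$ is $\{T\cap Z: T\text{ a block of }\mathcal B\}$.

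**Lemma 5.** *Let $\mathcal B,\mathcal B'\in\mathcal L$.*

1. *The blocks of $\mathcal B$ are pairwise disjoint, and $\mathcal B$ consists of the convex sets that contain a block.*
2. *If $\mathcal B\subseteq\mathcal B'$, each block of $\mathcal B$ contains a block of $\mathcal B'$, and contains every block of $\mathcal B'$ that it meets. Hence $b(\mathcal B)\le b(\mathcal B')$.*
3. *At most $m^{pq}$ closed families $\mathcal B$ have $b(\mathcal B)=q$ and $b(\mathcal B^\perp)=p$.*
4. *Let $R\in\mathcal B^\perp\cap\mathcal B'^\perp$. If $U(\mathcal B)=U(\mathcal B')$ and the two families have the same trace on $R$, then $\mathcal B=\mathcal B'$.*

The blocks of $\mathcal B$ and of $\mathcal B^\perp$ cross like the columns and rows of a grid. By part 3, small grids are few. A grid with many rows has a short row $R$, and by part 4 it is then nearly determined by the single set $U(\mathcal B)$. This dichotomy drives Theorem 1.

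Theorem 2 needs more: all the intervals along a chain of $\mathcal L$ together cost only $O(m)$ bits. Write $[\mathcal Y,\mathcal Z]=\{\mathcal B\in\mathcal L:\mathcal Y\subseteq\mathcal B\subseteq\mathcal Z\}$.

**Lemma 6.** *Every chain $\mathcal Z_0\subseteq\dots\subseteq\mathcal Z_k$ in $\mathcal L$ satisfies*
$$\prod_{i=1}^k\big|[\mathcal Z_{i-1},\mathcal Z_i]\big|\le2^{20m}.$$

Theorem 3 uses (H) differently. Once one point of a signature $A$ is known, every adjacency test for $A$ becomes a test of whether a single further point lies in $A$. Large signatures need more such tests, but fewer sample points are needed to hit them, and the two effects cancel.

## 5 Conclusion

We found the exact exponential rate at which a fixed number of insertions can destroy perfect reconstruction, and the order of the exponent for any number of insertions. Two gaps remain. We do not know whether $F_s(m)=O_s(\gamma_s^m)$, or whether the logarithmic factors in Theorem 3 can be removed.

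# Appendix

## A Proofs for Secs. 3 and 4

### A.1 Proof of Lemma 4

Let $\Gamma$ be the graph on $\mathcal K\times2^{[s]}$ in which $(A,\tau)$ and $(B,\sigma)$ are adjacent iff $A\cap B\ne\emptyset$ or $\tau\cap\sigma\neq\emptyset$. Send a node $v$ to $(A_v,\tau_v)$, where $\tau_v$ lists the inserted hyperedges containing $v$. Once nodes with equal images are identified, the new projection is an induced subgraph of $\Gamma$. So it suffices to count the maximal cliques $C$ of $\Gamma$.

The map $f(\tau)=\{A:(A,\tau)\in C\}$ determines $C$, and it is monotone because $C$ is maximal. Again by maximality, $(A,\tau)\in C$ iff $A$ meets every member of $f(\sigma)$ for every $\sigma\subseteq\bar\tau$. By monotonicity, this says that $f(\tau)=f(\bar\tau)^\perp$. Hence $f$ is admissible. ∎

### A.2 Proof of Lemma 5

Write $\mathcal B=\mathcal A^\perp$. If $B,B'\in\mathcal B$ intersect, then (H) shows that $B\cap B'$ meets every $A\in\mathcal A$, so $B\cap B'\in\mathcal B$. Consequently, *a block of a closed family is contained in every member of that family that it meets.* Closed families are also upward closed in $\mathcal K$. This gives part 1. Part 2 follows because each block of $\mathcal B$ is a member of $\mathcal B'$.

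For part 3, let $R_1,\dots,R_p$ be the blocks of $\mathcal B^\perp$ and $T_1,\dots,T_q$ those of $\mathcal B$. Choose $x_{ij}\in R_i\cap T_j$. The smallest convex set containing $x_{1j},\dots,x_{pj}$ meets every $R_i$, so it belongs to $\mathcal B^{\perp\perp}=\mathcal B$. It lies inside $T_j$, and hence equals $T_j$. So the array $(x_{ij})$ determines $\mathcal B$.

For part 4, every block of either family meets $R$, so the common trace consists of disjoint nonempty sets. Suppose a block $T$ of $\mathcal B$ meets a block $T'$ of $\mathcal B'$. By (H) they meet inside $R$, so $T\cap R=T'\cap R$. Thus each block of one family meets exactly one block of the other. Since the unions agree, the blocks agree. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Put $X=\{0,\dots,m-1\}$. Take the hub hypergraph on the nodes $(A,\tau)\in\mathcal S_m\times2^{[s]}$, where $(A,\tau)$ has signature $A$. For each $j\in[s]$, insert the hyperedge $\{(A,\tau):j\in\tau\}$.

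Let $\mathcal I$ attain $\gamma_s$. For any up-sets $\mathcal U_1,\dots,\mathcal U_{m-1}$ of the poset $\mathcal I$, consider the nodes
$$(\{i\},\tau)\ \text{ for }\tau\in\mathcal U_i,\qquad (X\setminus\{i\},\bar\sigma)\ \text{ for }\sigma\in\mathcal I\setminus\mathcal U_i\qquad(i\in[m-1]).$$
They form a clique:

- Two nodes of the first kind are adjacent because $\mathcal I$ is intersecting.
- Two nodes of the second kind both lie in $E_0$.
- Nodes of different kinds with different $i$ meet in the first coordinate.
- Nodes of different kinds with the same $i$ satisfy $\tau\not\subseteq\sigma$, so $\tau\cap\bar\sigma\ne\emptyset$.

If two choices differ, say $\tau\in\mathcal U_i\setminus\mathcal U_i'$, then one clique contains $(\{i\},\tau)$ and the other contains its non-neighbor $(X\setminus\{i\},\bar\tau)$. So the $\gamma_s^{m-1}$ cliques extend to distinct maximal cliques.

**Upper bound.** By Lemma 4 it suffices to count admissible maps $f$.

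*Step 1: half of the values suffice.* Put
$$h(\tau)=b(f(\tau))+\tfrac12|\tau\cap\{1\}|,\qquad \mathcal D=\{\tau:h(\tau)<h(\bar\tau)\}.$$
The family $\mathcal D$ contains exactly one set from each complementary pair, so $f$ is determined by its values on $\mathcal D$. Each $\tau\in\mathcal D$ satisfies $b(f(\tau))\le b(f(\bar\tau))$.

By Lemma 5(2), $h$ is monotone. If $\sigma,\tau\in\mathcal D$ had disjoint complements, we would get
$$h(\sigma)<h(\bar\sigma)\le h(\tau)<h(\bar\tau)\le h(\sigma).$$
So the complements of the members of $\mathcal D$ form an intersecting family, and $\mathcal D$ contains at most $\gamma_s$ antichains.

*Step 2: a short fingerprint.* Let $\mathcal D_0=\{\tau\in\mathcal D:b(f(\bar\tau))\le m^{1/3}\}$ and $\mathcal D_1=\mathcal D\setminus\mathcal D_0$. For $\tau\in\mathcal D_1$, choose a smallest block $R_\tau$ of $f(\bar\tau)$. Blocks are disjoint, so $|R_\tau|\le m^{2/3}$. Put $Z=\bigcup_{\tau\in\mathcal D_1}R_\tau$. The *fingerprint* of $f$ records:

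- $\mathcal D_0$ and $\mathcal D_1$, with at most $3^{2^s}$ possibilities;
- $f(\tau)$ for $\tau\in\mathcal D_0$, with at most $m^{2/3}\,m^{m^{2/3}}$ possibilities each, by Lemma 5(3);
- $R_\tau$ for $\tau\in\mathcal D_1$, with at most $(m+1)^{m^{2/3}}$ possibilities each;
- the trace of $f(\tau)$ on $Z$ for $\tau\in\mathcal D_1$, with at most $(m+1)^{|Z|}$ possibilities each.

Since $|Z|\le2^sm^{2/3}$, there are $2^{O(4^sm^{2/3}\log m)}$ fingerprints.

*Step 3: at most $\gamma_s$ choices per point.* Let $\Phi$ be the set of admissible maps with a given fingerprint. For $f\in\Phi$ and $x\in X$, define
$$D_x(f)=\{\tau\in\mathcal D_1:x\in U(f(\tau))\},\qquad P_x=\bigcup_{f'\in\Phi}D_x(f').$$
By Lemma 5(4) with $R=R_\tau$, the sets $D_x(f)$, $x\in X$, determine $f$ within $\Phi$.

We claim that $D_x(f)$ is a down-set of $P_x$. Let $\tau\in D_x(f)$ and $\sigma\in P_x$ with $\sigma\subseteq\tau$. Then $x$ lies in a block $T$ of $f(\tau)$, and in a block $T'$ of $f'(\sigma)$ for some $f'\in\Phi$. The set $R_\tau$ belongs to both $f(\tau)^\perp$ and $f'(\tau)^\perp$. It therefore meets $T$, and it meets $T'$ because $T'\in f'(\sigma)\subseteq f'(\tau)$. By (H) there is a point
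$$z\in T\cap T'\cap R_\tau\subseteq Z.$$
The fingerprints agree, so $f(\sigma)$ has a block $T''$ with $T''\cap Z=T'\cap Z$. Then $z\in T\cap T''$, and Lemma 5(2) gives $T\subseteq T''$. Hence $x\in T''$ and $\sigma\in D_x(f)$, as claimed.

The poset $P_x\subseteq\mathcal D$ depends only on $\Phi$ and $x$. It has at most $\gamma_s$ antichains, and so at most $\gamma_s$ down-sets. Therefore $|\Phi|\le\gamma_s^m$. ∎

### A.4 Proofs of Lemma 6 and Theorem 2

A *packing* of a set $Y$ is a family of pairwise disjoint nonempty subsets of $Y$.

**Lemma 7.** *Let $\mathfrak P_1,\dots,\mathfrak P_k$ be collections of packings of a nonempty finite set $Y$. Suppose that whenever $i<j$, $T\in\pi\in\mathfrak P_i$ and $\pi'\in\mathfrak P_j$, the set $T$ contains a member of $\pi'$ and contains every member of $\pi'$ that it meets. Then there are integers $a_i\ge0$ with $\sum_ia_i\le4|Y|$ such that, for every $i$:*

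- *the packings in $\mathfrak P_i$ have at most $2^{a_i}$ different unions;*
- *for every $q$, at most $(q+1)^{a_i}$ packings in $\mathfrak P_i$ have at most $q$ members.*

*Proof.* Call a member of a packing in $\mathfrak P_i$ an *$i$-set*. Let $\Pi_i$ be the partition of $Y$ in which two points share a cell iff they lie in the same $j$-sets for all $j\le i$. Thus $\Pi_0=\{Y\}$, and each partition refines the previous one. Together they have at most $2|Y|-1$ distinct cells.

Every $i$-set is a union of cells of $\Pi_i$. It also lies within one cell of $\Pi_{i-1}$, since it is inside or disjoint from each $j$-set with $j<i$.

Call a cell $P\in\Pi_i$ *active at $i$* if $P\notin\Pi_{i-1}$, or if $i$ is the least index for which $P$ is an $i$-set. Let $a_i$ count the cells active at $i$. Each cell is active at most twice, so $\sum_i a_i\le4|Y|$.

Suppose $P\in\Pi_i$ is not active at $i$. Then $P\in\Pi_{i-1}$, so every $i$-set meeting $P$ equals $P$. If $P$ is not an $i$-set, no $i$-set meets it. If $P$ is an $i$-set, then it is also a $j$-set for some $j<i$. In that case every packing in $\mathfrak P_i$ has a member inside $P$, which must be $P$ itself.

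So all packings in $\mathfrak P_i$ have the same inactive cells as members, and their other members are unions of active cells. Both bounds follow. ∎

**Proof of Lemma 6.** Call $\mathcal B\in\mathcal L$ *low* if $b(\mathcal B)\le b(\mathcal B^\perp)$. If $\mathcal B$ is low, $q=b(\mathcal B)$, and $R$ is a smallest block of $\mathcal B^\perp$, then $q|R|\le m$. Hence
$$(q+1)^{|R|}\le2^{q|R|}\le2^m.\tag{1}$$
By Lemma 5(4), a low family is determined by $q$, $R$, its trace on $R$ and the union of its blocks. So there are at most $m\,8^m$ low families. At least one of $\mathcal B,\mathcal B^\perp$ is low, which gives $|\mathcal L|\le2m\,8^m\le2^{4m}$.

Now suppose that $\mathcal Z_k$ is low, and take $q$ and $R$ as above for $\mathcal Z_k$. Every closed $\mathcal B\subseteq\mathcal Z_k$ has at most $q$ blocks and satisfies $R\in\mathcal B^\perp$.

Let $\mathfrak P_i$ consist of the packings formed by the blocks of the families in $[\mathcal Z_{i-1},\mathcal Z_i]$. By Lemma 5(2), Lemma 7 applies with $Y=X$ and yields numbers $a_i$. All these blocks meet $R$, so Lemma 7 also applies to the traces on $Y=R$, and yields numbers $a_i'$. By Lemma 5(4) and (1),
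$$\prod_i\big|[\mathcal Z_{i-1},\mathcal Z_i]\big|\le\prod_i2^{a_i}(q+1)^{a_i'}\le2^{4m}(q+1)^{4|R|}\le2^{8m}.$$

In a general chain, the low families form an initial segment, by Lemma 5(2). The map $\perp$ turns the remaining segment into a chain of low families with the same interval sizes. At most one interval lies between the two segments. The product is therefore at most $2^{8m}\cdot2^{8m}\cdot|\mathcal L|\le2^{20m}$. ∎

**Proof of Theorem 2.** The subsets of $[s]$ of size $\lfloor s/2\rfloor+1$ form an intersecting antichain with at least $w_s/2$ members. So $\log\gamma_s\ge w_s/2$, and Theorem 1 gives $\log F_s(m)\ge(m-1)w_s/2\ge mw_s/4$.

For the upper bound we use the following theorem of Hansel (1966).

> *The cube $2^{[s]}$ can be partitioned into $w_s$ saturated chains with this property. If $\tau_{i-1}\subset\tau_i\subset\tau_{i+1}$ are consecutive in a chain, then the other set $\sigma_i$ strictly between $\tau_{i-1}$ and $\tau_{i+1}$ lies in a strictly shorter chain.*

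We count all monotone maps $f:2^{[s]}\to\mathcal L$, revealing $f$ chain by chain in order of increasing length. When we reach $\tau_1\subset\dots\subset\tau_k$, the values $f(\sigma_2),\dots,f(\sigma_{k-1})$ are known. Put
$$\mathcal Y_i^-=\begin{cases}f(\sigma_{i-1})&i\ge3,\\ \mathcal K^\perp&\text{otherwise,}\end{cases}\qquad \mathcal Y_i^+=\begin{cases}f(\sigma_{i+1})&i\le k-2,\\ \mathcal K&\text{otherwise.}\end{cases}$$
Monotonicity forces $f(\tau_i)\in[\mathcal Y_i^-,\mathcal Y_i^+]$, and $\mathcal Y_i^+=\mathcal Y_{i+2}^-$ for $i\le k-2$. So if any extension exists, the intervals with odd $i$ are consecutive intervals of a chain in $\mathcal L$, and so are those with even $i$. By Lemma 6 there are at most $2^{40m}$ extensions to this chain.

There are thus at most $2^{40mw_s}$ monotone maps, and Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 3

**Lower bound.** Take the node set $\prod_\ell\mathcal S_{m_\ell}$. Let $\mathcal H_\ell$ be the hub hypergraph whose signatures are the $\ell$-th coordinates, with index set $X_\ell$. For $\mathbf i\in\prod_\ell[m_\ell-1]$, define
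$$u_{\mathbf i}=\big(X_1\setminus\{i_1\},\{i_2\},\dots,\{i_r\}\big),\qquad v_{\mathbf i}=\big(\{i_1\},X_2\setminus\{i_2\},\dots,X_r\setminus\{i_r\}\big).$$
All the $u_{\mathbf i}$ lie in the hyperedge $E_0$ of $\mathcal H_1$, and all the $v_{\mathbf i}$ lie in that of $\mathcal H_2$. Moreover, $u_{\mathbf i}\sim v_{\mathbf j}$ iff $\mathbf i\neq\mathbf j$. These nodes induce a complete graph minus a perfect matching, which has $2^{\prod_\ell(m_\ell-1)}$ maximal cliques.

**Upper bound.** We describe each maximal clique $C$ of the union by a short list.

*Step 1: adjacency as a point test.* In an exact hypergraph, fix a point $x$ and a signature $B$. The signatures that contain $x$ and meet $B$, together with $B$, intersect pairwise. By (H) they have a common point $y$, which we call a *gate* of $x$ in $B$. A signature containing $x$ then meets $B$ iff it contains $y$.

Let $X_\ell$ index the hyperedges of $\mathcal H_\ell$, and let $A_v^\ell$ be the signature of $v$ in $\mathcal H_\ell$. If $v$ is not a node of $\mathcal H_\ell$, put $A_v^\ell=\{*\}$. Define
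$$\Omega=\prod_\ell(X_\ell\cup\{*\}),\qquad\Omega^+=\prod_\ell(X_\ell\cup\{*,\infty\}),\qquad \mathrm{Box}(v)=\prod_\ell A_v^\ell\subseteq\Omega,$$
so that $|\Omega^+|=N$. Say that $v$ *catches* $y\in\Omega^+$ if $y_\ell\in A_v^\ell$ for some $\ell$.

For $x\in\Omega$ and a node $u$, define $g(x,u)\in\Omega^+$ as follows. Its $\ell$-th coordinate is $\infty$ if $x_\ell=*$ or $u$ is not a node of $\mathcal H_\ell$. Otherwise it is a fixed gate of $x_\ell$ in $A_u^\ell$. Then, whenever $x\in\mathrm{Box}(v)$,
$$u\sim v\iff v\text{ catches }g(x,u).\tag{2}$$

*Step 2: witnesses.* For each pair $(x,y)\in\Omega\times\Omega^+$, select, if possible, one node of $C$ whose box contains $x$ and which does not catch $y$. Let $W$ be the set of selected nodes, so $|W|\le N^2$.

Every $u\notin C$ has a non-neighbor in $W$. Indeed, it has a non-neighbor $v\in C$. Take $x\in\mathrm{Box}(v)$ and $y=g(x,u)$. By (2), a node was selected for $(x,y)$, and that node is not adjacent to $u$. Consequently,
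$$W\subseteq C'\subseteq C\quad\Longrightarrow\quad C=\{u:u\sim v\text{ for all }v\in C'\}.\tag{3}$$

*Step 3: hitting the witnesses.* The *scale* of $v$ is the integer vector $k$ with $2^{k_\ell}\le|A_v^\ell|<2^{k_\ell+1}$ for all $\ell$. At most $\prod_\ell\log(2m_\ell)$ scales occur. For each one, put
$$d_k=\prod_\ell2^{k_\ell},\qquad t_k=\Big\lceil\frac{2N\ln N}{d_k}\Big\rceil\le\frac{3N\ln N}{d_k}.$$
A box of scale $k$ has at least $d_k$ points. So $t_k$ independent uniform points of $\Omega$ all miss it with probability less than $e^{-t_kd_k/N}\le N^{-2}$. By a union bound, some list $Q_k$ of $t_k$ points meets the box of every witness of scale $k$.

*Step 4: few tests suffice.* For $x\in Q_k$, let $Y_x=\{g(x,u):u\in C\}$. By (2) and maximality, a node whose box contains $x$ belongs to $C$ iff it catches every element of $Y_x$.

Identify the elements of each $X_\ell\cup\{*,\infty\}$ with distinct real numbers. A node $v$ catches $y$ iff the polynomial
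$$p_v(y)=\prod_\ell\prod_{a\in A_v^\ell}(y_\ell-a)$$
vanishes at $y$. If $v$ has scale $k$, then $p_v$ lies in the space of polynomials of degree less than $2^{k_\ell+1}$ in each $y_\ell$. This space has dimension $2^rd_k$. So there is a nonempty $Y_{x,k}\subseteq Y_x$ with at most $2^rd_k$ elements whose evaluation functionals on this space span those of all of $Y_x$. A node of scale $k$ catches every element of $Y_x$ iff it catches every element of $Y_{x,k}$.

*Step 5: decoding.* Record the lists $Q_k$ and the sets $Y_{x,k}$, padding each set by repetition to length $2^rd_k$. Let $C'$ consist of the nodes $v$ that catch all of $Y_{x,k}$ for some $x\in Q_k\cap\mathrm{Box}(v)$, where $k$ is the scale of $v$. The record determines $C'$. Steps 3 and 4 give $W\subseteq C'\subseteq C$, so by (3) the record determines $C$.

The record is a sequence of elements of $\Omega^+$ whose length does not depend on $C$ and equals
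$$\sum_kt_k(1+2^rd_k)\le6\cdot2^rN\ln N\prod_\ell\log(2m_\ell).$$
Each entry has $N$ possible values, and the bound follows. ∎

### A.6 Insertions that Bring New Nodes

Let $C$ be a maximal clique after $s$ insertions that may use new nodes, and define $\tau_v$ as in A.1. A new node $v$ lies in $C$ iff $\tau_v$ meets $\tau_u$ for all $u\in C$. So the new part of $C$ is determined by an up-set of $2^{[s]}$, and there are at most $3^{w_s}$ such up-sets (Hansel, 1966).

The old part of $C$ is a maximal clique, possibly empty, of the graph induced on the old nodes adjacent to the whole new part. This is an induced subgraph of a projection covered by Definition 1, so there are at most $F_s(m)$ choices. Hence $|\mathcal M|\le3^{w_s}F_s(m)$. ∎

## B Additional Related Work

**Helly Families.** The duality between conformality and the Helly property is classical (Berge, 1973). Gates and maximal linked systems are standard in the theory of convexities with Helly number two (van de Vel, 1993). The lattice $\mathcal L$ is the concept lattice of the intersection relation, and the "either coordinate" product used for $\Gamma$ is the direct product of contexts (Wille, 1985).

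**Counting Techniques.** The fingerprint in A.3 follows the general plan of Kleitman & Winston (1982). Revealing a monotone map along short chains first is Hansel's method for Boolean functions; Lemma 6 is what lets it work for values in $\mathcal L$. Step 4 of A.5 is the dimension argument for representative sets, which goes back to Lovász (1977) and Alon (1985).

**Random Hypergraphs.** Bresler et al. (2024) and Morgan & Guo (2026) give density conditions under which a random hypergraph can be recovered from its projection. Our bounds concern the worst case and assume no generative model.
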